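# Near-Optimal Control of Budgeted MDPs with Two Discount Factors: Nearly Tight Bounds on the Number of Budget Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Boutilier and Lu showed that the finite-horizon value function of a *budgeted MDP (BMDP)* is piecewise linear and concave, with a bound on its number of budget levels that is exponential in the horizon. For the infinite horizon they obtain only concavity and monotonicity. We treat the infinite horizon in their model (one resource, a free action at every state) when reward is discounted by $\gamma\ge 1/2$ and spend by $\beta\in(\gamma,1]$. This includes the undiscounted budgets of their experiments. We determine how many levels per state are needed, in the worst case, for a table that is accurate to $\varepsilon$ (with returns scaled to $[-1,1]$) and *closed*, meaning that it can be executed as a policy. With $H=1/(1-\gamma)$ and $\rho=\ln(\beta/\gamma)$, the answer is
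$$\varepsilon^{-1/2}+\min\{1/\rho,\ \rho H/\varepsilon\},$$
up to a factor $O(\log^4(2B/\varepsilon))$, where $B\ge1$ is the largest budget in units of the smallest positive cost. The upper bound is independent of the numbers of states and actions, and the table is computed with a number of arithmetic operations polynomial in the model size, $H$, $1/\varepsilon$ and $\log B$. The lower bound holds with a single state.

## 1 INTRODUCTION

To divide a budget among customers, an advertiser must know what each possible budget is worth in each customer state. Boutilier and Lu [4] introduced BMDPs for this purpose. Their main structural result says that the $t$-stage value function (VF) is piecewise linear and concave (PWLC) in the budget, with $O((|A|^d)^t)$ useful budget levels per state, where $d$ is the out-degree. Each level also names an action and a level at each successor state, so the table of levels is itself a policy. For the infinite horizon they state concavity and monotonicity, with no finite representation. They control table size by pruning, and leave open how best to prune.

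When spend and reward share a discount factor, the infinite-horizon problem is a finite linear program [3], and its VF is again PWLC. But a budget is often a nominal sum, and the experiments in [4] do not discount it. We study every case in which the spend discount $\beta$ exceeds the reward discount $\gamma\ge1/2$. The VF is then PWLC on each compact interval below the budget at which it saturates (Prop. 1), but it can have infinitely many pieces in all. We therefore ask for the smallest table that is executable and $\varepsilon$-accurate at all states and all budgets up to $B$. Put
$$H=\frac1{1-\gamma},\qquad \rho=\ln\frac\beta\gamma,\qquad \Phi=\frac1{\sqrt\varepsilon}+\min\Big\{\frac1\rho,\ \frac{\rho H}{\varepsilon}\Big\}.$$

Our first contribution is the construction of such a table with $O(\Phi\log^4(2B/\varepsilon))$ levels per state (Thm. 2). Its expected spend never exceeds the budget. For comparison, the usual accounting for pruning allows an error of $\varepsilon/H$ per backup, which calls for about $\sqrt{H/\varepsilon}$ levels on a curved VF. We always have $\Phi\le2\sqrt{H/\varepsilon}$, and $\Phi=O(1/\varepsilon)$ however large $H$ is.

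Our second contribution is a lower bound of $\Omega(\Phi)$ for every such pair of discount factors and every sufficiently small $\varepsilon$, with $B=O(H/\sqrt\varepsilon)$ (Thm. 7). For undiscounted budgets the two bounds give three regimes, up to the logarithmic factor:

| Effective horizon | Levels per state |
|---|---|
| $H\le\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |
| $\varepsilon^{-1/2}\le H\le1/\varepsilon$ | $H$ |
| $H\ge1/\varepsilon$ | $1/\varepsilon$ |

The policy behind the upper bound remembers a price for the resource. This price should grow by a factor $\beta/\gamma$ per step, and we round it at random to a grid adapted to the current state. Such rounding loses value only through the correlation between rounding noise and spend. The main step shows that a large correlation would produce two near-optimal policies with very different spends. This cannot happen at the states and prices where the grid is coarse.

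## 2 BUDGETS WITH TWO DISCOUNT FACTORS

### 2.1 FORMULATION

A BMDP has finite state and action sets $S$ and $A$, transition probabilities $p^a_{ij}$, rewards $r_i^a$ and costs $c_i^a\ge0$. As in [4], every state has a *free* action, of cost zero. We choose units so that $|r_i^a|\le1-\gamma$ and every positive cost is at least $1$. Budgets range over $[0,B]$, with $B\ge1$. **Throughout, $1/2\le\gamma<\beta\le1$.** Write $\kappa=\beta/\gamma=e^\rho$. Since $1/4\le\gamma^H\le1/e$, we have
$$\kappa^H\le4,\qquad \rho H\le2. \tag{1}$$

Policies may use memory and randomization. A policy $\pi$ started at $i$ has *return* $v(\pi)=\mathbb E\sum_{t\ge0}\gamma^tr_t\in[-1,1]$ and *spend* $c(\pi)=\mathbb E\sum_{t\ge0}\beta^tc_t$. The VF is $V(i,b)=\sup\{v(\pi):c(\pi)\le b\}$.

We work mostly with a price $\lambda\ge0$ in place of a budget. Define
$$(\mathcal Tf)_i(\lambda)=\max_a\Big\{r_i^a-\lambda c_i^a+\gamma\sum_jp_{ij}^af_j(\kappa\lambda)\Big\}.$$
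This is a $\gamma$-contraction on functions with values in $[-1,1]$. It preserves the class of continuous, convex, non-increasing functions, so its fixed point $W$ belongs to that class. In particular, the one-sided derivatives of $W$ satisfy
$$-2/\lambda\le W_i'(\lambda)\le0\qquad(\lambda>0). \tag{2}$$
Unrolling $W=\mathcal TW$ along a policy of finite spend shows that its *regret* is nonnegative:
$$f_\pi(\lambda):=W_i(\lambda)-v(\pi)+\lambda c(\pi)\ge0. \tag{3}$$
Hence $V(i,b)\le W_i(\lambda)+\lambda b$ for every $\lambda\ge0$.

Let $V^0(i)$ be the optimal return using only free actions. For $\lambda\ge2$, a costly action followed by $V^0$ scores at most $1-2\le V^0(i)$. Thus $V^0$ is the fixed point of $\mathcal T$ restricted to $[2,\infty)$. On this range $W_i=V^0(i)$, and a free action attains the maximum.

### 2.2 RELATED WORK

**Size of Value Functions.** A VF is the Pareto curve of a two-objective MDP. Etessami et al. [6] showed that such curves can have superpolynomially many vertices. Kaul and Végh [9] prove exponential lower bounds for multiplicative approximation of related parametric curves. For additive error $\varepsilon$, a single convex function of bounded slope on a bounded interval needs only $O(\varepsilon^{-1/2})$ pieces [13]. Approximating each state's VF separately in this way need not give an executable table, as Thm. 7 shows.

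**Several Discount Factors.** The closest work is that of Feinberg and Shwartz [7, 8]. For constrained MDPs with several discount factors below one, they obtain optimal policies that are eventually stationary, and give algorithms. Prop. 1 is a simple instance of their mechanism. Chatterjee, Forejt and Wojtczak [5] show that memory and randomization are needed in such models, and that achievability is decidable. Eventually stationary policies count time, and truncation at accuracy $\varepsilon$ leaves a counter with about $H\log(1/\varepsilon)$ values for a single budget. We know of no earlier bound independent of $H$, and of no matching lower bound.

**Randomized Rounding.** Unbiased rounding to a grid is standard in Markov chain approximation [10], and probabilistic counters go back to Morris [12]. Nested grids as a way to limit repeated rounding error are familiar from mergeable summaries [1]. Aldous and Shepp [2] proved that the absorption time of an $N$-state continuous-time chain has squared coefficient of variation at least $1/N$. This suggests the term $1/\varepsilon$, although our proof does not use their theorem.

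## 3 BUDGET LEVELS AT AN INFINITE HORIZON

### 3.1 EXACT VALUES AND CLOSED TABLES

**Proposition 1.** *For each state $i$ there is $b^*\in[0,\infty]$ such that $V(i,\cdot)$ is PWLC with finitely many pieces on $[0,b]$ for every $b<b^*$, and is constant on $[b^*,\infty)$.*

*Proof.* Let $V^t\le V$ be the $t$-stage VF with terminal utility $V^0$. Its spend–return pairs form the convex hull of finitely many points. So $V^t(i,\cdot)$ is PWLC, and LP duality gives
$$V^t(i,b)=\min_{\lambda\ge0}\{(\mathcal T^tV^0)_i(\lambda)+\lambda b\}.$$
By induction, $\mathcal T^tV^0=W$ on $[\lambda_t,\infty)$, where $\lambda_t=2\kappa^{-t}$. Let $-b_t$ be the right derivative of $W_i$ at $\lambda_t$. For $b\le b_t$ the minimum is attained in $[\lambda_t,\infty)$, so $V(i,b)=V^t(i,b)$ by (3). The $b_t$ increase to a limit $b^*$. For $b\ge b^*$ we have $W_i(0)\ge V(i,b)\ge V(i,b_t)\ge W_i(\lambda_t)\to W_i(0)$. ∎

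The number of pieces can be infinite. Take $\beta=1$ and one state, with a free action of reward $0$ and an action of cost $1$ and reward $1-\gamma$. Spending early is optimal, so $V$ interpolates the points $(m,1-\gamma^m)$ for $m=0,1,2,\dots$. We call this the *two-action example*.

The next definition isolates the property that makes the levels of [4] executable.

**Definition 1.** A *table* $P$ gives each state $i$ a finite nonempty set $P(i)$ of *levels* $(c,v)$ with $c\ge0$. Its *size* is $\max_i|P(i)|$. A *backup* at $i$ is a pair
$$\Big(c_i^a+\beta\sum_jp_{ij}^ac_j,\ \ r_i^a+\gamma\sum_jp_{ij}^av_j\Big),\qquad a\in A,\ (c_j,v_j)\in P(j).$$

- $P$ is *closed* if, for every $(c,v)\in P(i)$, some convex combination $(c',v')$ of backups at $i$ has $c'\le c$ and $v'\ge v$.
- Its VF is $V_P(i,b)=\max\{v:(c,v)\in\operatorname{conv}P(i),\ c\le b\}$.
- $P$ is *$\varepsilon$-accurate* if $V_P(i,b)\ge V(i,b)-\varepsilon$ for all $i$ and all $b\in[0,B]$.

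To execute a level $(c,v)$ of a closed table, draw a backup from its convex combination, play that action, and continue from the level named for the next state. By induction, the first $t$ steps spend at most $c$ and return at least $v-O(\gamma^t)$. So $V_P$ is achieved within budget, and $V_P\le V$. Conversely, the finite spend–return pairs of a randomized finite-memory controller satisfy the closure condition. Lower bounds on size are therefore also lower bounds on memory.

The *envelope* of $P$ is $g_i(\lambda)=\max_{(c,v)\in P(i)}(v-\lambda c)$. A closed table satisfies
$$g\le\mathcal Tg\qquad\text{and}\qquad g\le W. \tag{4}$$

### 3.2 A SMALL CLOSED TABLE

**Theorem 2.** *For every BMDP as in Sec. 2.1 and every $0<\varepsilon\le1/2$, there is a closed, $\varepsilon$-accurate table of size $O(\Phi\log^4(2B/\varepsilon))$, with an absolute implied constant. It can be computed with $\mathrm{poly}(|S|,|A|,H,1/\varepsilon,\log B)$ operations on real numbers, counting $\exp$ and $\ln$ as operations.*

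Since the size bound does not involve $|S|$, it also applies to every finite horizon with terminal utilities in $[-1,1]$: make the stage part of the state. We first give the construction, then bound its size and its regret.

**Grids.** Let $\delta=\min\{\varepsilon/13,\delta_0\}$ for a small absolute constant $\delta_0$, and let $n=1+\lceil3\log_2(1/\delta)\rceil$. Choose a base spacing $s_0\le\sqrt\delta$ and a drift parameter $D\le2$ as follows.

- *Aligned case*, if $1/\rho\le\rho H/\varepsilon$: take $s_0=\rho/\lceil\rho/\sqrt\delta\rceil$ and $D=0$.
- *Unaligned case*, otherwise: take $s_0=\sqrt\delta$ and $D=\rho H$.

For each *scale* $\ell=0,\dots,n-1$, put
$$s_\ell=2^{-\ell}s_0,\qquad \Gamma_\ell=\{2e^{ms_\ell}:m\in\mathbb Z\},\qquad z_\ell=12\sqrt{n(s_\ell^2+s_\ell D)},\qquad w_\ell=32nz_\ell .$$
The grids are nested, and in the aligned case $\kappa\Gamma_\ell=\Gamma_\ell$. Since $s_{n-1}\le\delta^{7/2}$, a small enough $\delta_0$ ensures
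$$w_0\le\tfrac12,\qquad w_{n-1}\le\tfrac\delta8,\qquad \sum_\ell z_\ell\le\tfrac12. \tag{5}$$

Let $\lambda_{\min}$ be the largest point of $\Gamma_0$ not exceeding $\delta/B$. A *node* is a pair $(i,u)$ with $u\in\Gamma_{n-1}$ and $u\ge\lambda_{\min}$. An *incoming price* is a point $x\in\kappa\Gamma_{n-1}$ with $x\ge\lambda_{\min}$.

**Rounding.** Let $\widehat W=\mathcal T^m0$ with $m=\lceil H\ln(16H/\delta)\rceil$, so that $|\widehat W-W|\le\delta/(16H)$. Write
$$\Delta_i(x,w)=W_i(x+wx)+W_i(x-wx)-2W_i(x),$$
and define $\widehat\Delta$ in the same way from $\widehat W$. These differ by at most $\delta/4$.

The *scale of an incoming price $x$ at state $i$* is the least $\ell$ with $\widehat\Delta_i(x,w_\ell)\le3\delta/4$. It exists, because (2) and (5) give $\Delta_i(x,w_{n-1})\le4w_{n-1}\le\delta/2$. If the scale is $\ell$, then
$$\Delta_i(x,w_\ell)\le\delta,\qquad\text{and}\qquad \Delta_i(x,w_{\ell-1})>\delta/2\ \text{ if }\ell\ge1. \tag{6}$$

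To *round* $x$ at $i$, move it to one of its two neighbours $u$ in $\Gamma_\ell$, with probabilities such that $\mathbb Eu=x$. If $x\in\Gamma_\ell$, take $u=x$. In all cases $|u-x|\le2s_\ell x\le w_\ell x/4$. Rounding never crosses a point of $\Gamma_0$, such as $\lambda_{\min}$ or $2$.

**The Controller.** At a node $(i,u)$ with $u<2$, play an action attaining the maximum in $(\mathcal T\widehat W)_i(u)$. At all nodes $(i,u)$ with $u\ge2$, play one fixed free action, the best free action in $(\mathcal T\widehat W)_i(2)$. On reaching state $j$, round $\kappa u$ at $j$ to obtain the next node. The action $a$ played at $(i,u)$ satisfies
$$W_i(u)\le\frac\delta H+r_i^a-uc_i^a+\gamma\sum_jp_{ij}^aW_j(\kappa u). \tag{7}$$

There are finitely many nodes with $u<2$. From each of them the price strictly increases with positive probability, so it reaches $[2,\infty)$ in finite expected time. It then stays there, and nothing more is spent. Thus the controller has finite spend from every node. For a fixed $i$, all nodes with $u\ge2$ have the same return and zero spend.

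Let $P(i)$ consist of the spend–return pairs of the nodes $(i,u)$ that can result from rounding an incoming price at $i$. This table is finite and closed by construction, and each $P(i)$ has a level of cost zero.

**Lemma 3.** *The size of $P$ is*
$$O\Big(\frac{\log(2B/\delta)}{s_0}+\frac{n^3}{\sqrt\delta}+\frac{n^4D}{\delta}\Big).$$

*Proof.* Fix $i$. The first term counts the points of $\Gamma_0$ in $[\lambda_{\min},2]$.

Let $\nu$ be the measure $\lambda\,W_i''(d\lambda)$ on $(0,\infty)$. It records the decrease of the tangent intercept $W_i(\lambda)-\lambda W_i'(\lambda)$. This intercept lies between $W_i(\lambda)$ and $W_i(0)$, so $\nu$ has mass at most $2$.

Suppose $x$ has scale $\ell\ge1$. Put $w=w_{\ell-1}$ and $I_x=(x-wx,x+wx)$. By (6),
$$\delta/2<\int(wx-|\lambda-x|)_+\,W_i''(d\lambda)\le2w\,\nu(I_x).$$
Choose a maximal set of such $x$ whose logarithms are at least $4w$ apart. Their intervals $I_x$ are disjoint, so there are at most $8w/\delta$ of them. Every outcome of a scale-$\ell$ rounding lies within logarithmic distance $4w+s_\ell$ of one of them. The number of outcomes is therefore
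$$O\Big(\frac{w^2}{\delta s_\ell}\Big)=O\Big(\frac{n^3(s_\ell+D)}\delta\Big).$$
Sum over $\ell$, using $\sum_\ell s_\ell\le2\sqrt\delta$. ∎

**Bounding the Regret.** We need two preliminary facts. The first says that where $W_i$ is nearly linear, near-optimal policies must have similar spends.

**Lemma 4.** *Suppose $x>0$, $0<w\le1/2$ and $\Delta_i(x,w)\le\delta$. Let $\pi,\pi'$ be policies from $i$ with finite spend.*

*(a) If $|u-x|\le wx/4$, then $f_\pi(x)\le2f_\pi(u)+\delta$.*

*(b) $wx\,|c(\pi)-c(\pi')|\le f_\pi(x)+f_{\pi'}(x)+\delta$.*

*Proof.* The function $f_\pi$ is convex and nonnegative, and has the same second differences as $W_i$. Hence $f_\pi(x\pm wx)\le2f_\pi(x)+\delta$.

(a) The point $x$ is a convex combination of $u$ and one of $x\pm wx$, with weight at most $1/5$ on the latter. So $f_\pi(x)\le f_\pi(u)+(2f_\pi(x)+\delta)/5$, which implies the claim.

(b) The difference $f_\pi-f_{\pi'}$ is affine with slope $c(\pi)-c(\pi')$. At $x+wx$ it is at most $2f_\pi(x)+\delta$. Subtract its value at $x$, then exchange the roles of $\pi$ and $\pi'$. ∎

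The second fact bounds the noise at each scale. Start the controller at a node $(i_0,u_0)$. For $t\ge1$, let $x_t=\kappa u_{t-1}$ be the incoming price, $\ell_t$ its scale at $i_t$, and $u_t$ its rounded value. Put $\xi_t=u_t/x_t-1$. Let $\mathcal F_t^-$ and $\mathcal F_t$ be the histories just before and just after this rounding. Then $\mathbb E[\xi_t\mid\mathcal F_t^-]=0$.

**Lemma 5.** *For every $\ell$,*
$$\mathbb E\sum_{t=1}^{\lceil H\rceil}\mathbf 1\{\ell_t=\ell\}\,\xi_t^2\le8(s_\ell^2+s_\ell D).$$

*Proof.* Write $s=s_\ell$. For $x$ in a cell $[y,ye^s]$ of $\Gamma_\ell$, let $\theta=(x-y)/(ye^s-y)$ and $\varphi(x)=\theta(1-\theta)$. This function vanishes on $\Gamma_\ell$, is concave on each cell, and is $(2/s)$-Lipschitz in $\ln x$. In the aligned case $\varphi(\kappa x)=\varphi(x)$. In both cases, therefore,
$$\varphi(x_{t+1})\le\varphi(u_t)+\frac{2D}{Hs}.$$
If $\ell_t\le\ell$, then $\varphi(u_t)=0$. If $\ell_t>\ell$, the rounding stays in one cell of $\Gamma_\ell$, and Jensen's inequality gives $\mathbb E[\varphi(u_t)\mid\mathcal F_t^-]\le\varphi(x_t)$. Telescoping yields
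$$\mathbb E\sum_{t=1}^{\lceil H\rceil}\mathbf 1\{\ell_t=\ell\}\varphi(x_t)\le\sum_{t=1}^{\lceil H\rceil}\mathbb E[\varphi(x_t)-\varphi(u_t)]\le\frac14+\frac{2D}s .$$
Finally, when $\ell_t=\ell$ we have $\mathbb E[\xi_t^2\mid\mathcal F_t^-]\le(e^s-1)^2\varphi(x_t)\le4s^2\varphi(x_t)$. ∎

Let $R$ be the maximum, over nodes $(i,u)$, of the regret at price $u$ of the controller started there. These regrets take finitely many values, so $R$ is finite and attained.

**Lemma 6.** $R\le5\delta$.

*Proof.* Start at a node $(i_0,u_0)$ of regret $R$. The normalized price $\Lambda_t=u_t/(\kappa^tu_0)$ is a martingale. Split it by scale:
$$\Lambda_t=1+\sum_\ell N_t^\ell,\qquad N_t^\ell=\sum_{q=1}^t\mathbf 1\{\ell_q=\ell\}\Lambda_{q-1}\xi_q .$$
Let $\tau$ be the first time at which $|N_t^\ell|>z_\ell$ for some $\ell$, or $\lceil H\rceil$ if that comes earlier.

*Step 1: stopping is usually late.* For $t<\tau$, (5) gives $\Lambda_t\in[1/2,3/2]$. The increments of $N^\ell$ up to time $\tau$ are thus at most $3s_\ell<z_\ell$ in absolute value, so $|N^\ell_{t\wedge\tau}|<2z_\ell$. By Lemma 5,
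$$\mathbb E(N_\tau^\ell)^2\le18(s_\ell^2+s_\ell D)=\frac{z_\ell^2}{8n}.$$
Chebyshev's inequality and a union bound give $\Pr(\tau<\lceil H\rceil)\le1/8$. Hence
$$\mathbb E\gamma^\tau\le1/e+1/8<1/2. \tag{8}$$

*Step 2: regret comes from correlation.* By convexity, (7) remains valid when $W_j(\kappa u)$ is replaced by its expectation after rounding. Iterate this inequality up to time $\tau$, and there use the definition of $R$. Since $\gamma^tu_t=u_0\beta^t\Lambda_t$, we obtain
$$W_{i_0}(u_0)\le\delta+R\,\mathbb E\gamma^\tau+\mathbb E\sum_{t\ge0}\gamma^tr_t-u_0\,\mathbb E\sum_{t\ge0}\Lambda_{t\wedge\tau}\beta^tc_t .$$
The cost $c_t$ is $\mathcal F_t$-measurable, and $\Lambda_{t\wedge\tau}=\mathbb E[\Lambda_\tau\mid\mathcal F_t]$. So the last expectation equals $\mathbb E[\Lambda_\tau X]$, where $X=\sum_t\beta^tc_t$ is integrable. With (8), this gives
$$R\le\delta+\frac R2+\sum_\ell u_0\,\big|\mathbb E[N_\tau^\ell X]\big|. \tag{9}$$

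*Step 3: the correlation is small.* Fix $\ell$, and let $t_0\ge1$ be the first time with $\ell_{t_0}=\ell$. If $t_0>\tau$, then $N_\tau^\ell=0$. Otherwise condition on $\mathcal F_{t_0}^-$, which determines the event $t_0\le\tau$, and write $\mathbb E'$ for the conditional expectation.

Let $x=x_{t_0}$. Let $\pi$ be the policy from $i_{t_0}$ that rounds $x$ and then follows the controller. By (6) and Lemma 4(a), applied to each rounding outcome, $f_\pi(x)\le2R+\delta$.

Put $Z_t=N^\ell_{t\wedge\tau}/(2z_\ell)\in(-1,1)$, so that $Z_{t_0-1}=0$. Define policies $\pi^+$ and $\pi^-$ by modifying $\pi$: at each time $t\ge t_0$, multiply the probability of each rounding outcome by
$$\frac{1\pm Z_t}{1\pm Z_{t-1}},$$
evaluated at that outcome. The new probabilities sum to one, because $\mathbb E[Z_t\mid\mathcal F_t^-]=Z_{t-1}$. The transitions of the BMDP are untouched, so $\pi^\pm$ are legitimate history-dependent policies.

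The factors telescope, so the trajectory law of $\pi^\pm$ has density $1\pm Z_\tau$ with respect to that of $\pi$. With $X'=\sum_{t\ge t_0}\beta^{t-t_0}c_t$, it follows that
$$f_{\pi^+}(x)+f_{\pi^-}(x)=2f_\pi(x),\qquad c(\pi^+)-c(\pi^-)=\frac{\mathbb E'[N_\tau^\ell X']}{z_\ell}.$$
Lemma 4(b) now gives
$$\big|\mathbb E'[N_\tau^\ell X']\big|\le\frac{z_\ell(4R+3\delta)}{w_\ell\,x}=\frac{4R+3\delta}{32n\,x}.$$
Costs before $t_0$ are fixed by the conditioning, and $\mathbb E'N_\tau^\ell=0$. Thus $\mathbb E'[N_\tau^\ell X]=\beta^{t_0}\mathbb E'[N_\tau^\ell X']$. Also $u_0\beta^{t_0}/x=\gamma^{t_0}/\Lambda_{t_0-1}\le2$. Each of the $n$ summands in (9) is therefore at most $(4R+3\delta)/(16n)$.

We conclude that $R\le\delta+R/2+R/4+3\delta/16$, and so $R\le5\delta$. ∎

*Proof of Theorem 2.* In the aligned case $1/s_0\le\delta^{-1/2}+1/\rho$ and $D=0$. In the unaligned case $1/s_0=\delta^{-1/2}$ and $D=\rho H$. In both, Lemma 3 gives the stated size.

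By Lemmas 4(a) and 6, $W_i(x)-g_i(x)\le11\delta$ at every incoming price. Given $\lambda\ge\lambda_{\min}$, let $x$ be the least incoming price with $x\ge\lambda$. Since $g_i$ is non-increasing, (2) gives
$$W_i(\lambda)-g_i(\lambda)\le11\delta+2(x-\lambda)/\lambda\le12\delta .$$
Let $b\in[0,B]$. As $P(i)$ has a level of cost zero, LP duality gives $V_P(i,b)=g_i(\lambda^*)+\lambda^*b$ for some $\lambda^*\ge0$. Taking $\lambda=\max\{\lambda^*,\lambda_{\min}\}$, we get
$$V(i,b)\le W_i(\lambda)+\lambda b\le V_P(i,b)+12\delta+\lambda_{\min}B\le V_P(i,b)+\varepsilon .$$

It remains to count operations. The aligned case is used only when $1/\rho\le2/\varepsilon$. In both cases, then, there are $\mathrm{poly}(1/\varepsilon)\log(2B)$ node prices and incoming prices below $2$. Evaluating $\widehat W$ at one price is an ordinary $m$-stage dynamic program. Merge the nodes with $u\ge2$ at each state. The returns then solve the linear system of a finite discounted Markov chain, and the spends solve that of a transient one. ∎

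### 3.3 LOWER BOUNDS

Both lower bounds use a single state. In that case $(\mathcal Tf)(\lambda)=\psi(\lambda)+\gamma f(\kappa\lambda)$, where $\psi(\lambda)=\max_a(r^a-\lambda c^a)$. So $W(\lambda)=\sum_t\gamma^t\psi(\kappa^t\lambda)$, and this value is attained by playing a maximizer for $\psi(\kappa^t\lambda)$ at step $t$.

For a closed table, (4) shows that the *slack* $e=\mathcal Tg-g$ is nonnegative. Iterating the identity $(W-g)(\lambda)=e(\lambda)+\gamma(W-g)(\kappa\lambda)$ and using $W\ge g$ gives
$$W(\lambda)-g(\lambda)\ge\sum_{0\le t<H}\gamma^te(\kappa^t\lambda). \tag{10}$$
If the same level $(c,v)$ attains $g$ at both $\lambda$ and $\kappa\lambda$, then
$$e(\lambda)=\psi(\lambda)-(1-\gamma)v+(1-\beta)\lambda c. \tag{11}$$
We will show that this expression decreases at a definite rate. As it must stay nonnegative, a long linear piece of $g$ forces a large slack.

**Theorem 7.** *For all $1/2\le\gamma<\beta\le1$ and $0<\varepsilon\le2^{-10}$, there is a one-state BMDP with $O(\varepsilon^{-1/2})$ actions and $B=O(H/\sqrt\varepsilon)$ in which every closed, $\varepsilon$-accurate table has size $\Omega(\Phi)$, with an absolute implied constant.*

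*Proof.* Let $h=1/\lceil\varepsilon^{-1/2}\rceil$. Action $a\in\{0,h,2h,\dots,1\}$ has cost $(1-\gamma)a$ and reward $(1-\gamma)(a-a^2/2)$, and budgets range over $[0,32]$. We work in these units. Multiplying costs and budgets by $H/h$ gives the normalization of Sec. 2.1.

*The shape of $W$.* Define
$$\overline W(\lambda)=\frac{1-\gamma}2\sum_{t\ge0}\gamma^t(1-\kappa^t\lambda)_+^2 .$$
The best action at price $\lambda$ is within $h/2$ of $(1-\lambda)_+$, so $\overline W-\varepsilon/8\le W\le\overline W$. For $\lambda>0$, the function $\overline W$ is continuously differentiable and piecewise quadratic, with
$$\overline W''(\lambda)=(1-\gamma)\sum_{t:\,\kappa^t\lambda<1}\gamma^t\kappa^{2t}\le\lambda^{-2}.$$
For $\lambda<1/4$, (1) shows that the sum includes all $t<H$, so $\overline W''(\lambda)\ge1/2$.

Take a closed, $\varepsilon$-accurate table of size $N$. The policy attaining $W(\lambda)\ge0$ has return at most $1/2$, and hence spend at most $1/(2\lambda)$. For $\lambda\ge1/64$ this is at most $32$, so accuracy gives
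$$W(\lambda)-g(\lambda)\le\varepsilon,\qquad 0\le\overline W(\lambda)-g(\lambda)\le2\varepsilon. \tag{12}$$

*The term $\varepsilon^{-1/2}$.* Divide $I=[1/16,1/8]$ into at most $N$ intervals, on each of which one level attains $g$. On an interval of length $y$, the second difference of $\overline W$ at the endpoints and midpoint is at least $y^2/8$. By (12) it is at most $4\varepsilon$. So $y\le\sqrt{32\varepsilon}$, and $N=\Omega(\varepsilon^{-1/2})$.

This proves the theorem if $\rho H<2^{17}\sqrt\varepsilon$ or if $N>1/(4\rho)$. Assume from now on that neither holds.

*An upper bound on total slack.* Integrate (10) over $[1/64,1/8]$ and use (12). For $t<H$ we have $1\le\kappa^t\le4$, so the dilated interval $\kappa^t[1/64,1/8]$ contains $I$. Also $\sum_{t<H}\gamma^t\kappa^{-t}\ge H/8$. Therefore
$$\int_Ie\le\varepsilon/H. \tag{13}$$

*A lower bound on total slack.* Let $[p,q]$ be one of the intervals, with level $(c,v)$, and let $\lambda\in[p,q/\kappa]$. Put $\bar b=-\overline W'$.

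The function $y\mapsto\overline W(y)-v+yc$ is nonnegative, is at most $2\varepsilon$ at $\lambda$, and has second derivative at most $1024$ on $[1/32,\infty)$. Evaluating it at $\lambda-\sqrt\varepsilon\ge1/32$ gives
$$0\le2\varepsilon-\sqrt\varepsilon\,(c-\bar b(\lambda))+512\varepsilon,$$
so $c\le\bar b(\lambda)+514\sqrt\varepsilon$. The definition of $\overline W$ gives $\bar b(\lambda)=(1-\gamma)(1-\lambda)+\beta\bar b(\kappa\lambda)$. Differentiating (11), we find for almost every such $\lambda$ that
$$\begin{aligned}e'(\lambda)&\le-(1-\gamma)(1-\lambda-h/2)+(1-\beta)c\\&\le-\beta\big(\bar b(\lambda)-\bar b(\kappa\lambda)\big)+515\sqrt\varepsilon/H\\&\le-\rho/64+515\sqrt\varepsilon/H\ \le\ -\rho/128 .\end{aligned}$$
The last line uses $\beta\ge1/2$, $\overline W''\ge1/2$ on $I$, $(\kappa-1)\lambda\ge\rho/16$, and $\rho H\ge2^{17}\sqrt\varepsilon$.

Since $e\ge0$, this interval contributes at least $(\rho/256)(q/\kappa-p)_+^2$ to $\int_Ie$. We have $q-q/\kappa\le\rho/8$, so the lengths $(q/\kappa-p)_+$ sum to at least $1/16-N\rho/8\ge1/32$. By the Cauchy–Schwarz inequality, $\int_Ie\ge2^{-18}\rho/N$. Comparison with (13) gives $N\ge2^{-18}\rho H/\varepsilon$. ∎

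With undiscounted spend, the second term of $\Phi$ is needed even to serve one budget.

**Proposition 8.** *In the two-action example, a closed table that is within $\varepsilon$ of $V$ at the single budget $m=\lceil H\rceil$ has size $N\ge\min\{H/4,\ 2^{-11}/\varepsilon\}$.*

*Proof.* Here $\psi(\lambda)=(1-\gamma-\lambda)_+$. Put $\lambda_t=(1-\gamma)\gamma^{m-t}$ for $0\le t\le m$. Then $W(\lambda_0)=1-\gamma^m-m\lambda_0$, so the hypothesis gives $W(\lambda_0)-g(\lambda_0)\le\varepsilon$. Note that $\gamma^m\ge1/16$ and $\lambda_{t+1}-\lambda_t\ge1/(16H^2)$.

Split $\lambda_0,\dots,\lambda_m$ into at most $N$ consecutive runs, with one level attaining $g$ on each run. In a run of $k$ points, (11) applies to the first $k-1$. Their slacks are nonnegative and fall by at least $1/(16H^2)$ per step, so they sum to at least $(k-2)_+^2/(32H^2)$.

If $N\le H/4$, the numbers $(k-2)_+$ sum to at least $H/2$. By (10) and the Cauchy–Schwarz inequality,
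$$\varepsilon\ge\frac1{16}\cdot\frac1{32H^2}\cdot\frac{H^2}{4N}=\frac{2^{-11}}N.\qquad∎$$

## 4 ALLOCATION ACROSS USERS

Consider $M$ users with independent transitions and initial states $i_1,\dots,i_M$, who share an expected budget $B$. This is a weakly coupled MDP [11]. For PWLC functions, the greedy rule that buys segments in decreasing order of slope maximizes total value subject to the budget [14, 4]. We apply it to the functions $V_P(i_k,\cdot)$.

**Corollary 9.** *Under the assumptions of Thm. 2, greedy allocation followed by independent execution of the table spends at most $B$ in expectation. Its total return is within $M\varepsilon$ of that of any joint policy with expected spend at most $B$.*

*Proof.* Feasibility follows from closedness. Under a joint policy, user $k$ follows a legitimate single-user policy, with the other users serving as private memory and randomization. If that policy spends $b_k$, it returns at most $V(i_k,b_k)\le V_P(i_k,b_k)+\varepsilon$. Since $\sum_kb_k\le B$, the greedy allocation achieves at least $\sum_kV_P(i_k,b_k)$. ∎

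## 5 CONCLUDING REMARKS

For one resource with $1/2\le\gamma<\beta\le1$, the executable PWLC representation of [4] extends to the infinite horizon at any positive accuracy. Its worst-case size is $\Phi$, up to a factor polylogarithmic in $B/\varepsilon$. With undiscounted budgets, the required size grows with the effective horizon until it reaches about $1/\varepsilon$, and then stops growing apart from that factor. The lower bound applies to any pruning method whose output is a closed table.

Our size bounds concern $\varepsilon$-accurate tables and do not change the count of exact finite-horizon pieces. We have not closed the logarithmic gap, and we do not treat several resources or discount factors that depend on the state.
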